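# Rank-two routers give near-optimal expert balance at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated hidden states unbalance a randomly initialized Mixture of Experts (MoE) router. We ask how much of this imbalance is forced by the hidden states and how much comes from drawing the router's rows independently. With $E$ experts, top-1 routing and token cosine $\rho\in(0,1)$, independent rows give an imbalance that grows polynomially in $E$. Placing the rows on a regular polygon in a random plane keeps it below $v(\rho)=\rho\arccos(-\rho)/\sqrt{1-\rho^2}$. Our main results are matching lower bounds over all covariances between experts. For top-$k$ routing with $k\le E/2$, the polygon is optimal up to an absolute constant on every batch with nonnegative cosines. For top-1 routing, the optimum converges exactly to $v(\rho)$. This follows from a dimension-free reverse of Borell's inequality: among convex cones of small Gaussian measure, wedges are asymptotically the least noise stable. We also find the exact limit when biases are allowed.

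## 1. Introduction

Wang, Hayou and Nalisnick [15] bound the imbalance of an i.i.d. Gaussian router by the concentration of its inputs, and use depth scaling to reduce that concentration. We hold the hidden states fixed and ask: *which data-independent router initialization balances them best?* One might expect independent or orthogonal rows, since these separate the experts well. We show that a rank-two router does polynomially better and is essentially optimal.

The polygon construction is known from Max-Cut rounding [7, 13] and hashing [11], as is its top-1 collision probability. In MoEs, Yang et al. [17] report empirical benefits of a rank-two routing space. Wong et al. [16] construct low-rank routers that select every expert with equal probability on Gaussian inputs. The i.i.d. router shares this property on average over its weights, so the property does not control the imbalance of a correlated batch.

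Our contribution is the lower bounds, which are lower bounds on Gaussian noise stability. Borell's theorem [2] identifies the *most* stable sets. In the other direction, the closest work we know is by De and Servedio [4], whose bounds for general convex sets decay with the dimension. Ours are dimension-free, and asymptotically sharp for cones of small measure.

### 1.1. Routers with correlated rows

Let $\tilde h_1,\dots,\tilde h_N\in\mathbb R^d$ be normalized hidden states with cosines $\rho_{ij}$, and let $1\le k\le E/2$. We consider routers
$$P=AG,$$
where $G\in\mathbb R^{r\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries, $A\in\mathbb R^{E\times r}$ has distinct rows $a_1,\dots,a_E$, and $r$ is arbitrary. The router of [15] is $A=I$.

Let $u_e$ be the fraction of the $Nk$ assignments that go to expert $e$. The *imbalance* is
$$\mathcal B(A):=E\cdot\mathbb E\sum_e\big(u_e-\tfrac1E\big)^2 .$$
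We call $E/(1+\mathcal B)$ the *effective number of experts*. By Jensen's inequality, it is a lower bound on the expected perplexity of $u$. In this notation, [15, Prop. 1] reads $\mathcal B(I)\le(E/k-1)(1/N+\|M\|_{\rm op}^{1/2})$, where $M=\frac1N\sum_i\tilde h_i\tilde h_i^\top$.

For $x\in\mathbb R^r$, let $T(x)$ index the $k$ largest logits $\langle a_e,x\rangle$, and set $K_e=\{x:e\in T(x)\}$. Write $\gamma$ for the standard Gaussian measure. The *noise stability* of a set $K$ is $S_\rho(K)=\Pr[X,Y\in K]$, where $X,Y$ are standard Gaussian vectors with correlation $\rho$. Expanding $\sum_eu_e^2$ gives
$$\mathcal B(A)=\frac1{N^2}\sum_{i,j}b_A(\rho_{ij}),\qquad b_A(\rho):=\frac E{k^2}\sum_eS_\rho(K_e)-1. \tag{1}$$
Thus $b_A(\rho)$ is the imbalance of a large batch with common cosine $\rho$. The diagonal terms $b_A(1)=E/k-1$ do not depend on $A$.

**Other initializations.** At large width, the form $P=AG$ loses no generality. Any data-independent $P$ with distinct rows factors as $AV$, where $V\in\mathbb R^{E\times d}$ has orthonormal rows. Rotate the batch uniformly at random. Each pair of tokens then enters through an $E\times2$ block of a Haar matrix. After scaling, this block converges in total variation to a Gaussian matrix as $d\to\infty$ with $E$ fixed [5]. Hence, up to $o_d(1)$, our lower bounds for bias-free routers apply to every such initialization, for some rotation of the batch.

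### 1.2. A polygon keeps the imbalance bounded

Let $A_\circ$ have rows $(\cos\frac{2\pi e}E,\sin\frac{2\pi e}E)$, and write $b_\circ=b_{A_\circ}$. Define
$$v(\rho):=\frac{\rho\arccos(-\rho)}{\sqrt{1-\rho^2}} .$$
Each $K_e$ is now a planar wedge of angle $\theta=2\pi k/E$. We recall how to compute its stability [7, 11, 13].

After integrating out the radii, the polar angles of $X,Y\in\mathbb R^2$ have joint density $(1-\rho^2)J(\rho\cos\psi)/4\pi^2$. Here $\psi$ is their difference, and
$$J(x)=\int_0^\infty\!\!\int_0^\infty st\,e^{-(s^2+t^2-2xst)/2}\,ds\,dt=\frac{1+v(x)}{1-x^2}.$$
Integrating over $[0,\theta]^2$ gives
$$b_\circ(\rho)=\frac{\arccos^2(-\rho)-\arccos^2(-\rho\cos\theta)}{\theta^2}. \tag{2}$$
Since $J$ is increasing, for $0\le\rho<1$ the density peaks at $\psi=0$. Therefore
$$b_\circ(\rho)\le v(\rho),\qquad b_\circ(\rho)\to v(\rho)\quad\text{as }k/E\to0. \tag{3}$$

In contrast, independent rows give $b_I(\rho)=E^{2\rho/(1+\rho)+o(1)}$ for $k=1$ and fixed $\rho\in(0,1)$ [9, 10]. At $\rho=1/2$, they use $E^{1/3+o(1)}$ effective experts. The polygon uses at least $0.45E$, for every $E$ and $k$.

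## 2. No linear router is much better than the polygon

**Theorem 1 (Optimal order for every $k$; proof in App. A).** *There is an absolute constant $c>0$ such that, for all $1\le k\le E/2$, all $A$ and all $\rho\in[0,1]$,*
$$b_A(\rho)\ge\frac{c\,\rho}{\arccos\rho+k/E},\qquad b_\circ(\rho)\le\frac{6\,\rho}{\arccos\rho+k/E}.$$
*In particular, $\mathcal B(A_\circ)\le(6/c)\,\mathcal B(A)$ on every batch with nonnegative cosines.*

The best achievable effective number of experts at cosine $\rho$ is therefore
$$\boxed{\;\Theta\big(k+E\sqrt{1-\rho}\,\big).\;}$$
This separates the role of depth from that of the router. Suppose depth scaling holds the cosine at a constant $\rho\in(0,1)$, as in the model of [15]. An i.i.d. top-1 router still uses a vanishing fraction of its experts as $E$ grows, while the polygon uses a constant fraction. The hidden states force collapse to $O(k)$ experts only when $1-\rho=O(k^2/E^2)$.

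For $k=1$, the sets $K_e$ are convex cones, and we obtain the sharp constant.

**Theorem 2 (Reverse Borell inequality and the top-1 optimum; proof in App. B).** *For every $\rho_0<1$ there is a constant $C$ such that the following hold for $0\le\rho\le\rho_0$.*

*(a) Every closed convex cone $K$, in any dimension, with $p=\gamma(K)\in(0,\frac12]$ satisfies*
$$S_\rho(K)\ge p^2\Big(1+v(\rho)-C\big(\log\tfrac1p\big)^{-1/8}\Big).$$

*(b) For $k=1$ and every $E\ge2$,*
$$v(\rho)-C(\log E)^{-1/8}\le\inf_Ab_A(\rho)\le b_\circ(\rho)\le v(\rho).$$

Wedges satisfy $S_\rho(K)\le p^2(1+v(\rho))$ by Section 1.2, so (a) is asymptotically sharp. By (1), part (b) makes the polygon optimal up to an additive $C(\log E)^{-1/8}$ on all batches with off-diagonal cosines in $[0,\rho_0]$. The polygon does not need to know these cosines.

## 3. Biases and nearly collapsed batches

If $\rho$ is known, biases improve the constant. Let $b_{A,\mu}$ be defined by (1), using the logits $\langle a_e,x\rangle+\mu_e$.

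**Theorem 3 (The optimum with biases; proof in App. C).** *For $k=1$ and $\rho\in(0,1)$,*
$$\lim_{E\to\infty}\ \inf_{A,\mu}b_{A,\mu}(\rho)=\sqrt{\frac{1+\rho}{1-\rho}}-1 .$$
*For every $E$, some rank-one router with biases has imbalance at most this value.*

At $\rho=1/2$, the limiting optimum is about $0.73$ with biases and $1.21$ without them.

Finding the exact bias-free optimum for all $E$ and $k$ would solve a classical problem of discrete geometry. A *$k$-set* of a planar point set is a $k$-element subset that a line separates from the rest. Let $\kappa_k(E)$ be the largest number of $k$-sets of $E$ points in general position [6, 14].

**Proposition 4 (Near collapse, optimal routing is the $k$-set problem; proof in App. D).** *For fixed $E$ and $k$, as $\varphi\downarrow0$,*
$$\inf_Ab_A(\cos\varphi)=\frac Ek-1-\frac{E\,\kappa_k(E)}{2\pi k^2}\,\varphi+o(\varphi).$$

The polygon has $E$ $k$-sets, so it attains this slope for $k=1$ and every $E$. For $k\ge2$ it need not. For example, a triangle with an interior point has six $2$-sets.

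**Scope.** All results concern initialization, and we make no claim about training loss. The constants in the lower bounds are not optimized. We have not proved that the polygon is exactly optimal for top-1 routing at finite $E$, or that $v(\rho)$ remains the limiting optimum for $2\le k=o(E)$.

## Appendix A. Proof of Theorem 1

In all appendices, $g$ is a standard Gaussian vector, $\varphi=\arccos\rho$, and $\Phi$ is the normal distribution function. We use three standard facts.

- **Hermite expansion.** $S_\rho(K)$ is a power series in $\rho$ with nonnegative coefficients. Keeping its first two terms gives, for $\rho\ge0$,
$$S_\rho(K)\ge\gamma(K)^2+\rho\,\|\mathbb E[g\mathbf 1_K(g)]\|^2. \tag{4}$$
- **Gaussian isoperimetry.** If $\gamma(K)=p$, the $h$-neighborhood of $K$ has measure at least $\Phi(\Phi^{-1}(p)+h)$. The Gaussian surface area of $K$ is at least $\Phi'(\Phi^{-1}(p))$.
- **Rotation.** For independent standard Gaussian vectors $X,X'$, the process $X_a=X\cos a+X'\sin a$ is stationary, and $X_0,X_\varphi$ have correlation $\rho$.

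Put $\nu=k/E$. Since $\sin\varphi\ge2\varphi/\pi$, (3) gives $\varphi\,b_\circ(\rho)\le5\rho$. Since $b_\circ$ is convex on $[0,1]$ and $b_\circ(0)=0$, we also have $\nu\,b_\circ(\rho)\le\nu\rho\,b_\circ(1)\le\rho$. Adding these proves the upper bound.

The lower bound is immediate for $\rho\in\{0,1\}$, so assume $0<\rho<1$.

**Part 1: $b_A(\rho)\ge2^{-22}\rho$.** Let $m_e=\mathbb E[g\mathbf 1_{K_e}(g)]$ and $n_{ef}=(a_e-a_f)/\|a_e-a_f\|$. By antisymmetry of $n_{ef}$,
$$\frac1k\sum_e\|m_e\|\ge\frac1{kE}\sum_{e\ne f}\langle m_e,n_{ef}\rangle=\frac1{kE}\,\mathbb E\!\!\sum_{e\in T(g),\,f\notin T(g)}\!\!\langle g,n_{ef}\rangle=:\Gamma .$$
Every term of the last sum is nonnegative. By (4) and Cauchy–Schwarz, $b_A(\rho)\ge b_A(0)+\rho\Gamma^2$.

Let $\hat e$ be a uniform element of $T(g)$. Then $b_A(0)\ge0$ is the $\chi^2$-divergence of the law of $\hat e$ from the uniform law. We may assume $b_A(0)\le2^{-8}$, so these laws are within $1/32$ in total variation. It remains to show $\Gamma\ge2^{-11}$.

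*Case $\nu\ge1/256$.* The sum has $k(E-k)\ge\nu E^2/2$ terms. A standard normal variable lies in $[-s,s]$ with probability at most $s$. Hence the expected number of unordered pairs with $|\langle g,n_{ef}\rangle|\le\nu/2$ is at most $\nu E^2/4$. This gives $\Gamma\ge\nu/8\ge2^{-11}$.

*Case $\nu<1/256$.* Let $D>0$ be the smallest number such that at least $31/32$ of the ordered pairs satisfy $\|a_e-a_f\|\le D$. At least $1/32$ of the ordered pairs are then at distance at least $D$.

Write $z_e=\langle a_e,g\rangle$. Each of these distant pairs has $\Pr[|z_e-z_f|\le D/4]\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $1/64$ of all ordered pairs have $|z_e-z_f|>D/4$. On that event, at least $E/128$ logits are more than $D/8$ from their median. (For even $E$, use the midpoint of the two central logits.)

By the symmetry $g\mapsto-g$, with probability at least $1/4$ there are at least $E/256>k$ logits exceeding the median by more than $D/8$. For an independent uniform expert $f$, we obtain
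$$\Pr\big[f\notin T(g),\ z_{\hat e}-z_f\ge D/8\big]\ge\tfrac18 .$$
The total variation bound gives $\Pr[\|a_{\hat e}-a_f\|>D]\le\frac1{32}+\frac1{32}$. Therefore $\Gamma\ge\frac1{16}\cdot\frac18$.

**Part 2: Growth as $\rho\to1$.** We combine random sampling in the style of [3] with counting changes along a circle, as in [8].

Let $\omega=\arccos\sqrt\rho\le\varphi$ and $U=X_\omega$. Define $\pi_e(U)=\Pr[e\in T(X)\mid U]/k$. Two conditionally independent copies of $X$ given $U$ have correlation $\rho$, so
$$1+b_A(\rho)=E\cdot\mathbb E\sum_e\pi_e(U)^2 .$$

Independently sample $n$ experts, uniformly and with replacement. Let $q_e(U)$ be the probability that $e$ strictly beats all of them at $U$. If $e$ has rank $j$ at $U$, then $q_e(U)=(1-j/E)^n$. Hence $\sum_eq_e(U)^2\le E/(2n+1)$.

Along the circle $a\mapsto X_a$, each sampled expert leads the sample on an intersection of open half-circles, which is an arc or empty. So the leader changes at most $n$ times. By stationarity, it changes within $[-\omega,\omega]$ with probability at most $n\omega/\pi$. The sample meets $T(X)$ with probability at most $n\nu$.

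Suppose neither event occurs. Then every $e\in T(X)$ beats the leader at $X$. Since $X_\omega+X_{-\omega}=2X\cos\omega$, it also beats the leader, and hence the whole sample, at $X_\omega$ or at $X_{-\omega}$. The pairs $(X,X_{\pm\omega})$ have the same law. With $\lambda=\varphi+\nu$, this gives
$$\frac{1-n\lambda}2\le\mathbb E\sum_e\pi_e(U)q_e(U)\le\sqrt{\frac{1+b_A(\rho)}{2n+1}} .$$

**Combining.** If $\lambda\le1/54$, take $n=\lfloor1/(3\lambda)\rfloor$. Then $1+b_A(\rho)\ge1/(27\lambda)$, so $b_A(\rho)\ge1/(54\lambda)$. If $\lambda>1/54$, Part 1 gives $b_A(\rho)\ge2^{-28}\rho/\lambda$. The statement about batches follows from (1). $\square$

## Appendix B. Proof of Theorem 2

We show that a small cone with low stability is thin in one direction. Its thickness is a concave, positively homogeneous function. The following lemma compares such a function, restricted to a circle, with $(\sin a)_+$.

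**Lemma 5 (Autocorrelation comparison).** *Let $w=(\min_j\sigma_j)_+$, where the $\sigma_j$ are finitely many sinusoids $c_j\cos a+c_j'\sin a$. Set*
$$F(\varphi)=\int_0^{2\pi}w(a)w(a+\varphi)\,da,\qquad F_0(\varphi)=\sin\varphi+(\pi-\varphi)\cos\varphi .$$
*Then $F/F_0$ is nonincreasing on $(0,\pi)$.*

**Proof.** Assume $w\not\equiv0$. After a rotation, $\{w>0\}=(0,\tau)$ with $\tau\le\pi$. The function $F$ is $C^1$ and vanishes on $[\tau,\pi]$. Fix $\varphi<\tau$ and put $\Lambda=\pi-\varphi$. For $a\in[0,\tau-\varphi]$, write
$$w(a)=R\sin\beta,\qquad w(a+\varphi)=R\sin\delta,\qquad\beta+\delta=\Lambda,$$
with $R>0$ and $\beta,\delta\ge0$. Since $\sin\delta=\sin(\beta+\varphi)$, these are polar coordinates after an invertible linear map. So $R$ and $\beta$ are Lipschitz in $a$. We have $\beta=0$ at the left endpoint and $\delta=0$ at the right endpoint.

Integration by parts gives $-2F'=\int[w'(a)w(a+\varphi)-w(a)w'(a+\varphi)]\,da$. In the new coordinates,
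$$F=\int_0^{\tau-\varphi}R^2\sin\beta\sin\delta\,da,\qquad-2F'=\sin\varphi\int_0^{\tau-\varphi}R^2\beta'\,da. \tag{5}$$

The sinusoid $t\mapsto R\sin(\beta+t-a)$ agrees with $w$ at $a$ and at $a+\varphi$. The $\sigma_j$ that is active at $a$ agrees with this sinusoid at $a$ and is at least as large at $a+\varphi$. Hence $w'(a)\ge R\cos\beta$ for almost every $a$. In the same way, $w'(a+\varphi)\le-R\cos\delta$. With $u=\beta'-1$, these inequalities read
$$-u\cot\beta\le R'/R\le u\cot\delta. \tag{6}$$
Since $\cot\beta+\cot\delta>0$, they force $u\ge0$.

Let $c_0=F_0(\varphi)/(2\Lambda)$ and define
$$H(\beta):=\int_0^\beta\big(c_0-\sin t\,\sin(\Lambda-t)\big)\,dt=\frac{\sin\beta\sin\delta}{2\Lambda}\,(\beta\cot\beta-\delta\cot\delta).$$
Then $H(0)=H(\Lambda)=0$. We claim that
$$2H\,R'/R\le u\sin\beta\sin\delta. \tag{7}$$

Suppose $\beta\le\delta$. Then $H\ge0$, because $x\cot x$ decreases on $(0,\pi)$. By (6), it suffices to show $(\beta\cot\beta-\delta\cot\delta)\cot\delta\le\Lambda$. This is clear if $\cot\delta\le0$. Otherwise the left side is at most $(1-\delta\cot\delta)\cot\delta$, which is at most $\delta$ because $\sin\delta\cos\delta\le\delta$. The case $\beta\ge\delta$ is symmetric and uses the other half of (6).

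By (7),
$$\big(R^2H(\beta)\big)'\le c_0R^2\beta'-R^2\sin\beta\sin\delta .$$
The left side integrates to zero. So (5) gives $F\le-2c_0F'/\sin\varphi$. Since $F_0'=-\Lambda\sin\varphi$, this is $F'F_0\le FF_0'$. $\blacksquare$

We now prove (a). A closed convex cone is a decreasing limit of polyhedral cones, so we may assume that $K$ is polyhedral. We may also assume $\rho>0$. By enlarging $C$, we may assume that $p$ is small in terms of $\rho_0$.

**Part 1: Finding a thin direction.** Let $m=\mathbb E[g\mid g\in K]$ and $W=v(\rho)/\rho=(\pi-\varphi)/\sin\varphi\ge1$. If $\|m\|^2\ge W$, then (4) proves (a). So assume $\|m\|^2<W$.

Let $n_i$ be the inner unit normals of the facets of $K$, and let $s_i$ be their Gaussian areas. The divergence theorem gives
$$p\,m=\sum_is_in_i .$$
In particular, $\langle m,\cdot\rangle\ge0$ on $K$. Also $m\ne0$, because $\langle n_i,m\rangle>0$.

Define $\eta$ by
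$$\eta^4=\frac{Wp}{\Phi'(\Phi^{-1}(p))}.$$
Then $\eta=O_{\rho_0}((\log\frac1p)^{-1/8})$, and we may assume $\eta<1/3$. We have $\sum_is_i\langle n_i,m\rangle=p\|m\|^2$. By isoperimetry, some facet, say the first, therefore satisfies
$$\varepsilon:=\langle n_1,m\rangle\le\eta^4\|m\|^2/W .$$
Thus both $\varepsilon$ and $\varepsilon/\|m\|^2$ are at most $\eta^4$. Write $g=(x,z)$, with $z=\langle n_1,g\rangle$ and $x\in n_1^\perp$. Conditionally on $g\in K$, the coordinate $z$ is nonnegative and has mean $\varepsilon$.

**Part 2: Truncation.** Write
$$\xi:=\frac{\langle m,g\rangle}{\|m\|^2}=\ell(x)+\frac{\varepsilon z}{\|m\|^2},$$
where $\ell$ is linear. Conditionally on $g\in K$, the variable $\xi$ is nonnegative with mean one. By Prékopa's theorem, its density and its survival function $\bar F$ are log-concave.

We use a classical small-ball argument [1]. Since $\bar F(\xi)$ is uniform, Jensen's inequality gives $\log\bar F(1)\ge\mathbb E\log\bar F(\xi)=-1$. Together with $\bar F(0)=1$, concavity gives $\bar F(\eta)\ge e^{-\eta}$.

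Applying Markov's inequality to $z$ and $\xi$, we see that
$$K_0:=K\cap\{z\le\eta^3,\ \eta\le\xi\le1/\eta\}$$
has measure at least $(1-3\eta)p$. On $K_0$ we have $\eta/2\le\ell(x)\le1/\eta$. So $K_0$ lies in the polyhedral cone
$$K':=K\cap\{z\le2\eta^2\ell(x)\}.$$

Let $w(x)$ be the length of the fiber of $K'$ over $x$. On the projection $\{x:d_i(x)\ge0\ \forall i\}$ of $K'$, where the $d_i$ are nonzero linear forms, $w$ is a minimum of finitely many linear forms $\ell_j$. Elsewhere $w=0$. Hence $w$ is almost everywhere the increasing limit, as $t\to\infty$, of
$$w_t=\big(\min_{i,j}\{\ell_j,\,td_i\}\big)_+ .$$

**Part 3: Comparison on circles.** Take the process $X_a$ in $n_1^\perp$, and define
$$\Omega=\{\ell(X)^2+\ell(X')^2\le2/\eta^2\},\qquad Q(\varphi)=\mathbb E\big[\mathbf 1_\Omega\,w(X_0)\,w(X_\varphi)\big].$$
The event $\Omega$ is invariant under shifts of $a$. Apply Lemma 5 to $a\mapsto w_t(X_a)$, take expectations on $\Omega$, and let $t\to\infty$. Since $\varphi\le\pi/2$ and $F_0(\pi/2)=1$, stationarity gives
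$$Q(\varphi)\ge F_0(\varphi)\,Q(\pi/2). \tag{8}$$

On $\Omega$, the fiber of $K'$ over each $X_a$ lies in $[0,2\sqrt2\,\eta]$. On the square of this interval, the density of a $\rho$-correlated normal pair is at least $e^{-8\eta^2/\sin^2\varphi}/(2\pi\sin\varphi)$. Therefore
$$S_\rho(K)\ge S_\rho(K')\ge\frac{e^{-8\eta^2/\sin^2\varphi}}{2\pi\sin\varphi}\,Q(\varphi). \tag{9}$$

The density of an independent normal pair is at most $1/2\pi$, and the $x$-coordinates of any two points of $K_0$ satisfy $\Omega$. Hence
$$\frac{Q(\pi/2)}{2\pi}\ge\gamma(K_0)^2\ge(1-3\eta)^2p^2. \tag{10}$$

**Combining.** Since $F_0(\varphi)/\sin\varphi=1+v(\rho)$, inequalities (8)–(10) give
$$S_\rho(K)\ge(1-3\eta)^2\,e^{-8\eta^2/(1-\rho^2)}\,(1+v(\rho))\,p^2 .$$
This proves (a).

For (b), the upper bounds follow from (3). For the lower bound, we may assume that $E$ is large and $b_A(\rho)\le v(\rho)$. Each $p_e=\gamma(K_e)$ then satisfies $p_e^2\le S_\rho(K_e)\le(1+v(\rho))/E$, so $\log(1/p_e)\ge\frac14\log E$. Up to null sets, the $K_e$ are closed convex cones. Apply (a) to those of positive measure, sum, and use $\sum_ep_e^2\ge1/E$. $\square$

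## Appendix C. Proof of Theorem 3

Let $t=\sqrt{(1+\rho)/(1-\rho)}$. A $\rho$-correlated pair can be written as $\sqrt{(1+\rho)/2}\,(U\pm V/t)$, where $U,V$ are independent standard Gaussian vectors. Rescale the convex cells $K_e$ to absorb the prefactor.

For a closed convex set $K$, the set $C_u=\{y:u+y\in K,\ u-y\in K\}$ is symmetric and convex. Put $Q_K(s)=\mathbb E\,\gamma(sC_U)$, which is nondecreasing in $s$. Then
$$1+b_{A,\mu}(\rho)=E\sum_eQ_{K_e}(t),\qquad Q_K(1)=\gamma(K/\sqrt2)^2,$$
where the second identity holds because $U+V$ and $U-V$ are independent. In particular, $\sum_eQ_{K_e}(1)\ge1/E$.

**Part 1: Upper bound.** Take $r=1$. Choose thresholds $\tau_1<\dots<\tau_{E-1}$ that cut the line into intervals with $\gamma(K_e/\sqrt2)=1/E$. The logits $ex-\sum_{j<e}\tau_j$ realize these cells. In one dimension $\gamma(tC_u)\le t\gamma(C_u)$, so $1+b_{A,\mu}(\rho)\le t$.

**Part 2: Lower bound.** The S-inequality [12] states that if $C$ is closed, convex and symmetric, with $\gamma(C)=2\Phi(s)-1$, then $\gamma(tC)\ge2\Phi(ts)-1$ for $t\ge1$.

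Fix $\epsilon\in(0,1)$. By the S-inequality, there is $\eta\in(0,\epsilon)$, independent of the dimension, such that $\gamma(C)<\eta$ implies $\gamma(tC)\ge(1-\epsilon)t\gamma(C)$. Consider a cell $K$ with $q=Q_K(1)>0$, and let $B=\{u:\gamma(C_u)\ge\eta\}$.

If $\gamma(B)\le\eta q$, then integrating over $B^c$ gives $Q_K(t)\ge(1-\epsilon)^2tq$.

Suppose instead that $\gamma(B)>\eta q$. For $u\in B$, the set $C_u$ contains the centered ball of radius $\eta$, since otherwise it would lie in a slab of measure less than $\eta$. Let $h=(1-1/t)\eta$. If $\|u'-u\|\le h$, convexity gives $u'+C_u/t\subseteq u+C_u\subseteq K$, and hence $C_u\subseteq tC_{u'}$. By isoperimetry,
$$Q_K(t)\ge\eta\,\Phi\big(\Phi^{-1}(\eta q)+h\big).$$
Since $\Phi(x+h)/\Phi(x)\to\infty$ as $x\to-\infty$, the right side exceeds $tq$ whenever $q\le q_0(\eta,t)$.

**Combining.** If every cell has $q\le q_0$, summing gives $1+b_{A,\mu}(\rho)\ge(1-\epsilon)^2t$. Otherwise $1+b_{A,\mu}(\rho)\ge Eq_0$, which exceeds $t$ for large $E$. Let $E\to\infty$ and then $\epsilon\to0$. $\square$

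## Appendix D. Proof of Proposition 4

By (1),
$$b_A(\cos\varphi)=\frac Ek-1-\frac E{k^2}\,\mathbb E\,\big|T(X_0)\setminus T(X_\varphi)\big| .$$
The sets $T(X_a)$ are the $k$-sets of the planar points $(\langle a_e,X\rangle,\langle a_e,X'\rangle)$. Suppose these points are in general position. Each $k$-set is then selected on a single arc of angles, and consecutive $k$-sets differ by one exchange.

**Part 1: Lower bound.** By dominated convergence, $b_A(\rho)$ is continuous in $A$ among matrices with distinct rows. After adding zero columns and perturbing, we may assume that the rows are linearly independent. The planar points are then almost surely in general position, so there are at most $\kappa_k(E)$ exchanges around the circle. By stationarity,
$$\mathbb E\,\big|T(X_0)\setminus T(X_\varphi)\big|\le\frac{\kappa_k(E)\,\varphi}{2\pi}.$$

**Part 2: Upper bound.** Let the rows of $A$ be a planar configuration attaining $\kappa_k(E)$. The planar points above are almost surely an invertible linear image of this configuration. So there are exactly $\kappa_k(E)$ exchange angles.

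Consider the event that all gaps between these angles exceed $\varphi$. On it, the average over $a$ of $|T(X_a)\setminus T(X_{a+\varphi})|$ equals $\kappa_k(E)\varphi/2\pi$. The probability of this event tends to one as $\varphi\downarrow0$. $\square$
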